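# What the Zipf Exponent of a Time Series Says about Its Look-back Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCA eigenvalues of time series windows often follow a Zipf law $\lambda_i\propto i^{-\alpha}$, and scaling theories use $\alpha$ to predict the optimal look-back horizon. We ask which horizons are compatible with such a spectrum, and answer for linear one-step forecasting of arbitrary stationary series. The answer depends on $\delta$, the distance from $\alpha/2$ to the nearest integer. No series can keep its relative excess loss at horizon $H$ below $d^2/H$, for any $d<\delta$, throughout a sufficiently long polynomial range of horizons. Fractional noise attains $\delta^2/H$, with optimal horizon $\delta\sqrt D+O(1)$ on a dataset of size $D$. We also find the exact order of the smallest loss at a single horizon, and of the shortest memory that can produce a Zipf spectrum on windows of length $L$. This memory is bounded when $\alpha$ is an even integer and is an explicit power of $L$ otherwise. Finally, the previously proposed loss law $H^{1-\alpha}$ is the sharp worst case.

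## 1 Introduction

Shi, Ma, Ma and Li [1] explain the optimal look-back horizon as a balance of two losses. The Bayesian loss falls with the horizon, and the approximation loss rises with it. Their theory assumes a Zipf law for the covariance spectrum of windows, which they measure by PCA at one window length. They identify what a short horizon misses with the tail of this spectrum. This gives a Bayesian loss of order $H^{1-\alpha}$ when the intrinsic dimension is proportional to $H$, and a shorter optimal horizon when $\alpha$ is larger.

However, PCA sorts directions by variance, whereas a horizon sorts frames by age. Stationarity relates the two orders, because it makes the window covariance a Toeplitz matrix. This raises a question: **if we know only that a series is stationary and has a Zipf window spectrum, what follows about its horizon?**

Our contributions are as follows.

1. **The largest loss.** The law $H^{1-\alpha}$ holds as an upper bound for every such series with $\alpha>1$, and a multi-seasonal series attains it (Theorem 1).
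2. **The smallest loss and the shortest memory.** We determine both up to constants (Theorem 2). For example, the least autoregressive order that gives a Zipf spectrum on windows of length $L$ is of order $L^{1/2}$, $1$, $L^{1/5}$, $1$ for $\alpha=1,2,3,4$.
3. **A sawtooth law.** Over a range of dataset sizes, the best possible excess loss is $2\delta/\sqrt D$, where $\delta=\operatorname{dist}(\alpha/2,\mathbb Z)$. The constant is sharp (Theorem 3).

It follows that **a Zipf exponent can certify that a long horizon is needed, but a steeper spectrum need not mean a shorter horizon.**

## 2 Related Work

### 2.1 Look-back Horizon and Scaling Laws

The framework of [1] has been extended to language models [2] and to federated forecasting [3]. Cagnetta et al. [4] derive a data-dependent horizon for language from the decay of correlations. Butera et al. [5] attribute the value of long windows to identifying the generating process. Cakiroglu et al. [6] show that the power spectrum cannot determine the nonlinear value of context. The power spectrum does determine the linear value. Our question starts from less information, since PCA eigenvalues do not record which frequencies carry the variance.

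### 2.2 Finite Prediction and Related Theory

For fractional noise with parameter $d$, the relative excess prediction error is asymptotic to $d^2/H$ [7]. Inoue [8] extended this to other regular long-memory processes. See [9] for a survey and [10] for a recent treatment of context length. These results assume a form for the spectral singularities or the autocovariances. Our lower bounds obtain the same constant from the eigenvalues of one finite matrix, known only up to a constant factor.

Landau [11] proved that every real spectrum belongs to some symmetric Toeplitz matrix. Theorem 2 determines how much memory is needed to realize a Zipf spectrum up to constants. Keshner's count of one state variable per decade for $1/f$ noise [12] concerns hidden states, whereas we count lags.

Several of our tools adapt known ideas. Lemma A.1 uses the comparison of Toeplitz and circulant matrices [13]. Lemma A.2 is an inequality of Remez type. Lemma A.3 is a finite version of the cell-mass criteria for Toeplitz operators on the Paley–Wiener space [14]. Applying Cauchy–Schwarz to the Szegő recursion, as in Appendix C, is familiar from work on coefficients of Coulomb-type decay [15].

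## 3 Theory for the Horizon of a Zipf Series

### 3.1 Formulation

#### 3.1.1 Window Spectrum

Let $X$ be a real, centered, weakly stationary series, and let $T_n$ be the covariance matrix of $n$ consecutive frames. Fix a window length $L$. We assume that $T=T_L$ is positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_L$.

For $\alpha>0$ and $K\ge1$, the **Zipf class** $\mathcal Z=\mathcal Z(\alpha,K,L)$ consists of the series with
$$K^{-1}(L/i)^\alpha\le\lambda_i\le K(L/i)^\alpha\qquad(1\le i\le L).$$
This is Assumption 8 of [1], with the window itself as the intrinsic space. The factor $L^\alpha$ only fixes the unit of measurement.

#### 3.1.2 Loss

Let $v_H$ be the least mean squared error of a linear forecast of the next frame from the last $H$ frames. For Gaussian series this is the Bayesian loss. The relative excess loss is
$$E(H)=\log\frac{v_H}{v_{L-1}}\qquad(0\le H<L).$$
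Fitting $H$ coefficients on $D$ frames has relative cost $H/D$ to first order [16]. This is also the form of the noise term in [1] for a linear model. We therefore define the **optimal total loss**
$$\Lambda(D)=\min_{0\le H<L}\Big\{E(H)+\frac HD\Big\}\qquad(D\ge1).$$
The **optimal horizon** $H^*(D)$ is the largest minimizer.

#### 3.1.3 Exponents

Put $\beta=\alpha/2$, $m=\lceil\beta\rceil$ and $\delta=\operatorname{dist}(\beta,\mathbb Z)$. If $\alpha$ is not an even integer, put
$$q=\frac m{m-\beta}>1,\qquad \gamma=\begin{cases}1/q,&\alpha<2,\\ 1/(q+1),&\alpha>2.\end{cases}$$

| $\alpha$ | 1 | 3/2 | 2 | 5/2 | 3 | 4 |
|---|---|---|---|---|---|---|
| $\delta$ | 1/2 | 1/4 | 0 | 1/4 | 1/2 | 0 |
| $q$ | 2 | 4 | – | 8/3 | 4 | – |
| $\gamma$ | 1/2 | 1/4 | – | 3/11 | 1/5 | – |

Constants $c,C>0$, and those in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $K$ unless stated otherwise. In the theorems, $K$ exceeds a constant $K_\alpha$ and $L$ is sufficiently large. The condition on $K$ is used only to construct examples.

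### 3.2 Bayesian Loss: Two Extremes

**Theorem 1 (largest loss).** *Let $\alpha>1$. Every $X\in\mathcal Z$ satisfies*
$$\frac{v_H}{v_{L-1}}\lesssim\Big(\frac L{H+1}\Big)^{\alpha-1}\qquad(0\le H<L).$$
*Some $X\in\mathcal Z$ attains this order for all $H$. For that series, $H^*(D)+1\asymp D$ when $1\le D\le L$.*

**Theorem 2 (smallest loss and shortest memory).** *Suppose that $\alpha$ is not an even integer. Then*
$$\inf_{X\in\mathcal Z}E(H)\asymp H^{-q}\qquad(m\le H\le cL^\gamma),$$
*and $\mathcal Z$ contains an autoregressive series of order at most $CL^\gamma$. Hence the least autoregressive order in $\mathcal Z$ is $\asymp L^\gamma$.*

*If $\alpha$ is an even integer, $\mathcal Z$ contains an autoregressive series of order $\alpha/2$.*

The role of the even integers can be seen in the following inequality, which needs no Zipf assumption.

**Proposition.** *Suppose that $HE(H)\le1$, and let $i,j,k$ be positive integers with $12LE(H)+2H\le i\le j\le L/2$. Then*
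$$\lambda_j^{-1/2}\le 2k^k\Big(\frac{3j}i\Big)^{k-1}\lambda_i^{-1/2}+4\Big(\frac{3\pi Hj}L\Big)^k\lambda_L^{-1/2}.$$

Take $k=m$. If $\lambda_j^{-1/2}$ grows like $j^\beta$ with $m-1<\beta<m$, it outgrows the first term. The second term must then account for it, which forces $H$ to be large.

### 3.3 Optimal Horizon across Dataset Sizes

The series attaining $H^{-q}$ in Theorem 2 is tuned to one horizon. A single series cannot do that well at every scale.

**Theorem 3 (sawtooth law).**

*(a) Let $0<d<\delta$. There are $A=A(\alpha,d)>1$ and $D_0=D_0(\alpha,d,K)$ with the following property. For every $X\in\mathcal Z$ and every $D\in[D_0,L^{1/A}]$, some $s\in[D,D^A]$ satisfies*
$$\Lambda(s)>\frac{2d}{\sqrt s}.$$
*Consequently $E(H)>d^2/(H+1)$ at $H=\lfloor d\sqrt s\rfloor$, and $H^*(t)>d\sqrt t$ for some $t\ge s$.*

*(b) For every $\alpha>0$, some $X\in\mathcal Z$ satisfies*
$$E(H)\le\frac{\delta^2}H+\frac C{H^2}\quad(m\le H<L),\qquad \Lambda(D)\le\frac{2\delta}{\sqrt D}+\frac CD\quad(1\le D\le L).$$
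*For this series, $|H^*(D)-\delta\sqrt D|\le C$ once $L$ is large enough in terms of $D$.*

Part (b) shows that the threshold $\delta$ is sharp. The polynomial range in (a) is also necessary. The series of Theorem 2 has $\Lambda(s)\le CH^{-q}+H/s$, which is below $2d/\sqrt s$ for $C_dH^2\le s\le c_dH^{2q}$. So (a) fails for $A<q$.

## 4 Extremal Series

We describe the Gaussian series that make the theorems sharp, and verify their properties in Appendix D. Integrals in $\theta$ and $\operatorname{mes}$ refer to normalized Lebesgue measure on $\mathbb R/2\pi\mathbb Z$, and $|\theta|\le\pi$ is the distance to $0$. A series has spectral density $f$ if $\mathbb E[X_0X_k]=\int e^{ik\theta}f$.

### 4.1 Nested Seasons Give the Largest Loss

Let $Y^{(j)}$ repeat a block of $2^j$ independent standard Gaussians periodically, independently for different $j$. With $L\le2^J<2L$, take
$$X=\sum_{j=0}^J(L/2^j)^{(\alpha-1)/2}\,Y^{(j)}.\tag{1}$$

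### 4.2 Fractional Noise Is Best across Scales

Write $\beta=b+\varepsilon$, where $b$ is an integer and $-\frac12\le\varepsilon<\frac12$. Then $0\le b\le m$ and $|\varepsilon|=\delta$. Take
$$f(\theta)=|1-e^{i\theta}|^{-2\varepsilon}\,\big|1-(1-1/L)e^{i\theta}\big|^{-2b}.\tag{2}$$
The second factor can be undone with $b$ lags, so only the first calls for a long horizon.

### 4.3 Separated Resonances Are Best at One Scale

PCA does not record frequencies, so we can place each scale of the Zipf law at its own frequency. Let
$$F_n(\theta)=\frac{\sin^2(n\theta/2)}{n^2\sin^2(\theta/2)},\qquad w_j=2^{-qj},\qquad Q_j=1-F_{2^j}+(2^jw_j)^2,$$
$$G_J(\theta)=\prod_{j=1}^J\big[Q_j(\theta-1/j)\,Q_j(\theta+1/j)\big]^m.\tag{3}$$
Then $G_J$ is a positive, even trigonometric polynomial of degree at most $4m2^J$. The density $1/G_J$ has resonances of width $w_j$ and height $w_j^{-\alpha}$ at $\pm1/j$. They reach width $2^{-qJ}$ using only $O(2^J)$ lags. The examples for Theorem 2 are built from this density.

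## 5 Discussion and Conclusion

### 5.1 Limitation and Discussion

Our results concern population covariances and linear one-step forecasts of one channel. We assume the Zipf law at all ranks, and do not model a noise floor or instance normalization. The penalty $H/D$ is part of the definition of $\Lambda$; we do not claim a finite-sample risk formula for a training algorithm. The constants, including $A$, are not optimized.

Shi et al. [1] observe a very short optimal horizon on the Exchange dataset and attribute it to fast spectral decay. Our results suggest another reading. Exchange rates are commonly modeled as random walks, which have $\alpha=2$, one of the exponents that permit bounded memory. We have not tested this reading experimentally.

### 5.2 Conclusion

For the same exponent $\alpha>1$, the optimal horizon can be of order $D$ or equal to $\delta\sqrt D+O(1)$. The Zipf exponent therefore does not determine the horizon. It does give sharp limits on the value of a long horizon. The upper limit is the law $H^{1-\alpha}$, and the lower limit across scales is set by the distance from $\alpha$ to the even integers.

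## A More about the window spectrum

### A.1 Standard facts

The following facts are in [17, Chapters 1–2]. Let $\Phi_H(z)=1-\sum_{k=1}^H\phi_kz^k$ be the optimal prediction-error filter at horizon $H$. Put
$$P_H(\theta)=\Phi_H(e^{i\theta})/\sqrt{v_H},\qquad f_H=|P_H|^{-2}.$$

- We have $\det T_n=v_0\cdots v_{n-1}$.
- The series with density $f_H$ has the same autocovariances as $X$ up to lag $H$. At every horizon at least $H$, its optimal filter is $\Phi_H$ and its error is $v_H$.
- With $\kappa_k\in(-1,1)$ the partial autocorrelations, $\Phi_k(z)=\Phi_{k-1}(z)-\kappa_kz^k\Phi_{k-1}(1/z)$ and $v_k=(1-\kappa_k^2)v_{k-1}$.
- (Kolmogorov–Szegő) For a series with density $f$, $v_H$ decreases to $\exp\int\log f$.
- (Fejér–Riesz) A nonzero, even, nonnegative trigonometric polynomial $G$ of degree at most $H$ equals $|\Psi(e^{i\theta})|^2$. Here $\Psi$ is a real polynomial of degree at most $H$, and $\log\Psi(0)^2=\int\log G$. If $G>0$, then $1/G$ is an autoregressive density of order at most $H$.

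We also use Bernstein's inequality: $\|P'\|_\infty\le H\|P\|_\infty$ for trigonometric polynomials of degree at most $H$.

For $n\ge2$, the kernel $F_n$ has degree $n-1$ and integral $1/n$, and
$$F_n\le\min\Big\{1,\frac{\pi^2}{n^2\theta^2}\Big\},\qquad 1-F_n\asymp\min\{1,n^2\theta^2\},\qquad F_n\ge\frac4{\pi^2}\ \text{ for }|\theta|\le\frac\pi n.\tag{4}$$

### A.2 A good filter reproduces the spectrum

Let $\nu_M(t)$ count the eigenvalues of a matrix $M$ that exceed $t$. The *quantile function* of a trigonometric polynomial $P$ is
$$p(u)=\inf\{y:\operatorname{mes}\{|P|\le y\}\ge u\}\qquad(0<u<1).$$
Write $p_H$ for the quantile function of $P_H$.

**Lemma A.1.** *Let $0\le H<L$, put $r=6LE(H)$, and let $U$ be the $L\times L$ covariance matrix of $f_H$. For $t>0$,*
$$\nu_T(2t)-r\le\nu_U(t)\le\nu_T(t/2)+r,\tag{5}$$
$$\big|\nu_U(t)-L\operatorname{mes}\{f_H>t\}\big|\le H.\tag{6}$$
*If $2H\le L$ and $HE(H)\le1$, then also*
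$$\|P_H\|_\infty^2\le8/\lambda_L.\tag{7}$$

*Proof.* For $H<n\le L$, let $U_n$ be the $n\times n$ covariance matrix of $f_H$. Decomposing into innovations gives
$$x^*U_n^{-1}x=x_{1:H}^*T_H^{-1}x_{1:H}+\frac1{v_H}\sum_{l=H+1}^n\Big|x_l-\sum_{k=1}^H\phi_kx_{l-k}\Big|^2.\tag{8}$$
So $U_n^{-1}$ vanishes more than $H$ places from the diagonal. Within that band $T_n$ and $U_n$ agree, and hence $\operatorname{tr}(U_n^{-1}T_n)=n$. The eigenvalues $\tau$ of $U_n^{-1}T_n$ therefore satisfy
$$\sum_\tau(\tau-1-\log\tau)=\log\frac{\det U_n}{\det T_n}=\sum_{k=H}^{n-1}\log\frac{v_H}{v_k}\le(n-H)E(H).\tag{9}$$

Take $n=L$. Every summand is nonnegative, and each $\tau\notin[\frac12,2]$ contributes more than $\frac16$. Thus $\frac12x^*Ux\le x^*Tx\le2x^*Ux$ on a subspace of codimension at most $r$. The min–max principle gives (5).

For $\xi\in[0,2\pi)$, extend $x\in\mathbb C^L$ by $x_{l-L}=e^{i\xi}x_l$, and consider the form
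$$v_H^{-1}\sum_{l=1}^L\Big|x_l-\sum_k\phi_kx_{l-k}\Big|^2.$$
Its eigenvectors are $(e^{-il\theta})_l$ for $\theta=(\xi+2\pi j)/L$, with eigenvalues $|P_H(\theta)|^2$. This form and $U^{-1}$ both arise from the last term of (8) by adding a positive semidefinite form of rank at most $H$. So their numbers of eigenvalues below $1/t$ differ by at most $H$. Averaging over $\xi$ gives (6).

For $H=0$, (7) follows from $v_0\ge\lambda_L$. Otherwise take $n=2H$ in (9). Then every $\tau\le4$, so $U_{2H}\succeq T_{2H}/4\succeq(\lambda_L/4)I$. Substituting $x_l=e^{-il\theta}$ in (8) gives $H|P_H(\theta)|^2\le8H/\lambda_L$. ∎

Apply (5) and (6) with $t=2\lambda_i$, and then with $t\uparrow\lambda_i/2$. This gives
$$\begin{aligned}Lu\ge i+r+H&\ \Longrightarrow\ p_H(u)\ge(2\lambda_i)^{-1/2},\\ Lu\le i-r-H&\ \Longrightarrow\ p_H(u)\le(\lambda_i/2)^{-1/2}.\end{aligned}\tag{10}$$
Put $\eta_H=6E(H)+(H+1)/L$. For $X\in\mathcal Z$, the choices $i=\lceil Lu/2\rceil$ and $i=\lfloor3Lu/2\rfloor$ yield
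$$p_H(u)\asymp u^\beta\qquad(2\eta_H\le u\le\tfrac12).\tag{11}$$

### A.3 Quantiles of a short filter

**Lemma A.2.** *Let $P$ be a trigonometric polynomial of degree at most $H$, with quantile function $p$. For every integer $k\ge1$ and all $0<u'\le u<1$,*
$$p(u)\le k^k(u/u')^{k-1}p(u')+(2\pi Hu)^k\|P\|_\infty.$$

*Proof.* The claim is trivial if $|P|$ is constant. Otherwise the level sets of $|P|$ are finite. So $S=\{|P|\le p(u)\}$ and $S'=\{|P|\le p(u')\}\subset S$ have measures $u$ and $u'$.

The set $S$ is a finite union of closed arcs and points. Some component arc $I$, of length $0<\ell\le2\pi u$, has at least a fraction $u'/u$ of its length in $S'$. Choose $k$ points of $S'\cap I$ at mutual distances at least $\ell u'/(ku)$ along $I$. Their Lagrange basis polynomials in $\theta$ are bounded on $I$ by $(ku/u')^{k-1}$.

At an endpoint $\theta_0$ of $I$ we have $|P(\theta_0)|=p(u)$. Multiply $P$ by a unimodular constant so that $P(\theta_0)=p(u)$, and interpolate $\operatorname{Re}P$ at the $k$ points. At $\theta_0$, the interpolant is at most $k(ku/u')^{k-1}p(u')$. The remainder is at most $\ell^k\|P^{(k)}\|_\infty\le(\ell H)^k\|P\|_\infty$. ∎

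*Proof of the Proposition.* Apply Lemma A.2 to $P_H$ with $u'=i/(2L)$ and $u=3j/(2L)$, and use (7) and (10). ∎

### A.4 Eigenvalues from a spectral density

Divide the circle into $L$ equal arcs, called *cells*. Let $a_1(f)\ge\dots\ge a_L(f)$ be the averages of $f$ over the cells.

**Lemma A.3.** *Consider a series with spectral density $f$.*

*(i) If $9i\le L$, then $\lambda_i\ge c\,a_{9i}(f)$, with $c$ absolute.*

*(ii) Suppose that $a_i(f)\asymp(L/i)^\alpha$ for all $i$, and that $f\gtrsim1$ off a set of measure at most $1/(2L)$. Then $\lambda_i\asymp(L/i)^\alpha$ for all $i$.*

*Proof.* Write $\hat x(\theta)=\sum_{l=0}^{L-1}x_le^{il\theta}$, so that $x^*Tx=\int|\hat x|^2f$.

(i) From the $9i$ cells with the largest averages, greedily choose $i$ cells that are separated from each other by at least four whole cells. Let $\theta_1,\dots,\theta_i$ be their midpoints, and put $n=\lceil L/2\rceil$. Consider the vectors $x$ with
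$$\hat x(\theta)=e^{\mathrm i(n-1)\theta}\sum_lz_lF_n(\theta-\theta_l),\qquad z\in\mathbb C^i.$$
Pick any point $\omega_k$ in the $k$th chosen cell. By (4), the matrix $(F_n(\omega_k-\theta_l))_{k,l}$ has diagonal entries at least $0.4$. Its off-diagonal row and column sums are at most $2\sum_{j\ge1}(4j)^{-2}<0.21$. Hence $\sum_k|\hat x(\omega_k)|^2\ge0.19^2\|z\|^2$.

Averaging each $\omega_k$ over its cell with weight $f$ gives $x^*Tx\gtrsim a_{9i}\|z\|^2/L$. Also $\sum_lF_n(\theta-\theta_l)\lesssim1$, so Cauchy–Schwarz gives $\|x\|^2=\int|\hat x|^2\lesssim\|z\|^2/L$. The min–max principle proves (i).

(ii) For $9i\le L$, the lower bound follows from (i). For the other $i$, use $|\hat x|^2\le L\|x\|^2$. The exceptional set carries at most half of $\int|\hat x|^2$, so $\lambda_L\gtrsim1$.

For the upper bound, the $\sqrt{\lambda_i}$ are the singular values of the map $x\mapsto\hat x\in L^2(f)$. Expanding $\hat x$ about the midpoint $\theta_l$ of every cell writes this map as $\sum_{k\ge0}B_k$, where
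$$B_kx=\hat x^{(k)}(\theta_l)\,(\theta-\theta_l)^k/k!\quad\text{on cell }l.$$
By the discrete Parseval identity, $x\mapsto(L^{-1/2}\hat x^{(k)}(\theta_l))_l$ has norm at most $L^k$. Since $|\theta-\theta_l|\le\pi/L$ on cell $l$, the $j$th singular value of $B_k$ is at most $\pi^k\sqrt{a_j}/k!$.

Subtract from each $B_k$ its best approximation of rank $\lfloor i/2^{k+1}\rfloor$. These ranks sum to less than $i$, so
$$\sqrt{\lambda_i}\le\sum_{k\ge0}\frac{\pi^k}{k!}\sqrt{a_{1+\lfloor i/2^{k+1}\rfloor}}\lesssim\Big(\frac Li\Big)^\beta\sum_{k\ge0}\frac{\pi^k2^{(k+1)\beta}}{k!}\lesssim\Big(\frac Li\Big)^\beta.\qquad∎$$

## B Details about the loss bounds

### B.1 Upper bound in Theorem 1

Put $n=H+1$. Let $W$ be the span of the first $k\ge1$ principal components of the window, viewed as random variables. Then
$$\sum_{l=1}^L\operatorname{dist}_{L^2}(X_l,W)^2=\sum_{i>k}\lambda_i\lesssim L^\alpha k^{1-\alpha}.$$
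The window contains at least $L/(2n)$ disjoint blocks of $n$ consecutive frames. One of them contributes $\lesssim nL^{\alpha-1}k^{1-\alpha}$ to this sum. That block has covariance $T_n$, so the optimality of PCA gives
$$\sum_{i>k}\lambda_i(T_n)\lesssim nL^{\alpha-1}k^{1-\alpha}.$$

Taking $k=\lfloor i/2\rfloor$ shows that $\lambda_i(T_n)\lesssim nL^{\alpha-1}i^{-\alpha}$ for $i\ge2$. For $i=1$, the same bound follows from $\operatorname{tr}T_n=(n/L)\operatorname{tr}T$. Since $v_k$ is nonincreasing,
$$v_H\le(\det T_n)^{1/n}\lesssim nL^{\alpha-1}(n!)^{-\alpha/n}\lesssim(L/n)^{\alpha-1}.$$
Finally, $v_{L-1}\ge\lambda_L\ge1/K$. This proves the upper bound, and also that $v_{L-1}\asymp1$. ∎

### B.2 Lower bound in Theorem 2

Let $1\le H\le L/2$. If $HE(H)>1$, then $E(H)>H^{-q}$ and we are done. Otherwise $\|P_H\|_\infty\lesssim1$ by (7).

**The range $H\le cL^{1/(q+1)}$.** Put $u'=2\eta_H$ and $u=Mu'$, where $M$ is a large constant. If $u\le\frac12$, then Lemma A.2 with $k=m$ and (11) give
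$$u^\beta\le CM^{m-1-\beta}u^\beta+C(Hu)^m.$$
Since $\beta>m-1$, we can fix $M$ so that the first term on the right is at most $u^\beta/2$. Then $u\gtrsim H^{-q}$. This also holds trivially if $u>\frac12$. Hence
$$6E(H)+2H/L\ge\eta_H\gtrsim H^{-q}.$$
For $H\le cL^{1/(q+1)}$, the term $2H/L$ can be absorbed. This settles $\alpha>2$.

**The range $H\le cL^{1/q}$ when $\alpha<2$.** Here $q=1/(1-\beta)$. Put $r=6LE(H)$ and $k=\lfloor r\rfloor+1$. We may assume $k\le L$, since otherwise $E(H)\ge\frac16$.

By (5), $\max f_H\ge\lambda_1(U)\ge\lambda_k/2$. Therefore
$$\min|P_H|\le y:=\sqrt{2K}\,(k/L)^\beta.$$
By Bernstein's inequality, $|P_H|\le2y$ on an arc of measure $cy/H$. This arc contains at least $cLy/H-2$ whole cells, on which $f_H\ge(2y)^{-2}$. Lemma A.3(i), followed by (5) and the Zipf law, gives
$$c'Ly/H-2\le\nu_U(c'y^{-2})\le\nu_T(c'y^{-2}/2)+r\lesssim k.$$
So $(k/L)^{1-\beta}\gtrsim1/H$, and hence $6E(H)+1/L\gtrsim H^{-q}$. For $H\le cL^{1/q}$, the term $1/L$ can be absorbed. ∎

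## C Optimal horizon deduction

We prove Theorem 3(a). Let $D\ge1024$ and $D^A\le L$, with $A$ to be chosen. Suppose that
$$\Lambda(s)\le2d/\sqrt s\qquad\text{for all }s\in[D,D^A].\tag{12}$$
Write $H_s=H^*(s)$. Since $2d<1$, on this interval we have
$$H_s\le\sqrt s,\qquad E(H_s)\le1/\sqrt s,\qquad \eta_{H_s}\le8/\sqrt s.\tag{13}$$

The function $\Lambda$ is a minimum of finitely many functions that are affine in $1/s$. Hence $H_s$ is a nondecreasing, right-continuous step function. At a jump, both the old and the new value are minimizers. Between jumps, $\Lambda'(s)=-H_s/s^2$.

**Step 1: the optimal filter changes slowly.** Put $e_k=E(k-1)-E(k)=-\log(1-\kappa_k^2)$. On the unit circle, the recursion for $\Phi_k$ gives $1-|\kappa_k|\le|\Phi_k/\Phi_{k-1}|\le1+|\kappa_k|$. Therefore
$$\big|\log|P_k/P_{k-1}|\big|\le\log(1+|\kappa_k|)+e_k/2\le\sqrt{e_k}+e_k/2.$$

Suppose that the optimal horizon jumps from $H_-$ to $H_+$ at dataset size $t$. Both are minimizers, so $\sum_{H_-<k\le H_+}e_k=(H_+-H_-)/t$. By Cauchy–Schwarz, the corresponding sum of $\sqrt{e_k}$ is at most $(H_+-H_-)/\sqrt t$.

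Sum over the jumps and integrate by parts twice, using (12) and (13):
$$\begin{aligned}\sum_{H_D<k\le H_s}\sqrt{e_k}&\le\int_{(D,s]}\frac{dH_t}{\sqrt t}\le1-\frac12\int_D^s\sqrt t\,\Lambda'(t)\,dt\\ &\le\frac32+\frac14\int_D^s\frac{\Lambda(t)}{\sqrt t}\,dt\le\frac32+\frac d2\log\frac sD.\end{aligned}$$
Also $\sum_{H_D<k\le H_s}e_k\le E(H_D)\le1$. So at every frequency,
$$\big|\log|P_{H_s}/P_{H_D}|\big|\le2+\frac d2\log\frac sD.\tag{14}$$

**Step 2: the first filter nearly follows the Zipf law.** Put $h=\sqrt D$ and $p=p_{H_D}$. By (11) and (13), $p_{H_s}(u)\asymp u^\beta$ at $u=16/\sqrt s$. Pointwise bounds on ratios pass to quantile functions, so (14) gives
$$u^\beta(hu)^d\lesssim p(u)\lesssim u^\beta(hu)^{-d}\qquad(16h^{-A}\le u\le16h^{-1}).\tag{15}$$

**Step 3: a short filter cannot do this.** Since $d<\delta$, we have $m-1<\beta-d$ and $\beta+d<m$. The filter $P_{H_D}$ has degree at most $h$, and it is bounded by (7) and (13).

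For $1<A_0<A$, apply Lemma A.2 with $k=m$, $u=16h^{-A_0}$ and $u'=16h^{-A}$. By (15),
$$h^{-\beta A_0-d(A_0-1)}\lesssim h^{(m-1)(A-A_0)-\beta A+d(A-1)}+h^{-m(A_0-1)}.$$
Because $\beta+d<m$, we can fix $A_0$ so large that the last exponent is below the exponent on the left. Because $m-1-\beta+d<0$, we can then fix $A$ so large that the middle exponent is below it too. Both choices depend only on $\alpha$ and $d$. The inequality now fails for $D\ge D_0(\alpha,d,K)$, so (12) is false.

**The two consequences.** Let $\Lambda(s)>2d/\sqrt s$ and $H=\lfloor d\sqrt s\rfloor$. Then
$$E(H)\ge\Lambda(s)-H/s>d/\sqrt s>d^2/(H+1).$$
Also $\Lambda(t)\le L/t\to0$, so $\Lambda(s)=\int_s^\infty H_t\,t^{-2}dt$. If $H_t\le d\sqrt t$ for all $t\ge s$, this integral would be at most $2d/\sqrt s$. ∎

## D Details about the extremal series

Constants in this appendix depend only on $\alpha$. The largest Zipf constant that arises defines $K_\alpha$.

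### D.1 Nested seasons: sharpness in Theorem 1

The nonzero eigenvalues of the window covariance of $Y^{(j)}$ are the sizes of the nonempty residue classes modulo $2^j$. There are $\min\{2^j,L\}$ of them, each $\asymp L/2^j$.

Given $i$, let $j_0$ be minimal with $2^{j_0}\ge i$. The term $j_0$ of (1) gives $\lambda_i\gtrsim(L/i)^\alpha$. The earlier terms have a common period less than $i$, so their total covariance has rank less than $i$. Hence $\lambda_i\lesssim\sum_{j\ge j_0}(L/2^j)^\alpha\lesssim(L/i)^\alpha$, and $X\in\mathcal Z$.

Let $j$ be minimal with $2^j\ge H+1$. Then $Y^{(j)}$ is white on $H+1$ consecutive frames, so $v_H\ge(L/2^j)^{\alpha-1}$. Together with B.1, this gives
$$E(H)=(\alpha-1)\log\frac L{H+1}+O(1).$$
Put $x=(H^*(D)+1)/D$. Comparison with the horizon $\lceil D\rceil-1$ gives $x-(\alpha-1)\log x\le C$, so $x\asymp1$. ∎

### D.2 Fractional noise: Theorem 3(b)

The density (2) is $\asymp|\theta|^{-2\varepsilon}(|\theta|+1/L)^{-2b}$. So $a_i(f)\asymp(L/i)^\alpha$, and $f\gtrsim1$ for $|\theta|\ge1/L$. By Lemma A.3, $X\in\mathcal Z$. If $\alpha$ is an even integer, then $\varepsilon=0$ and $X$ is autoregressive of order $\alpha/2$, as claimed in Theorem 2.

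The density $|1-e^{i\theta}|^{-2\varepsilon}$ has partial autocorrelations $\varepsilon/(k-\varepsilon)$. This is in [7] for $|\varepsilon|<\frac12$, and follows by continuity for $\varepsilon=-\frac12$. Its prediction errors $V_n$ tend to $1$, so
$$\log V_n=-\sum_{k>n}\log\Big(1-\frac{\delta^2}{(k-\varepsilon)^2}\Big).$$
Multiplying its optimal filter by $(1-(1-1/L)z)^b$ shows that $v_H\le V_{H-b}$. Also $v_{L-1}\ge\exp\int\log f=1$. Hence for $H\ge m$,
$$E(H)\le\log V_{H-b}\le\delta^2/H+C\delta^2/H^2.$$
The choice $H=m+\lceil\delta\sqrt D\rceil$ gives the bound on $\Lambda$.

Now fix $H$ and let $L\to\infty$. Consider a subsequence on which $v_H$ tends to a finite limit $v$. The filters $\Phi_H$ have bounded coefficients along it, because $\lambda_L\gtrsim1$. By Fatou's lemma, any limit filter $\Phi$ satisfies
$$\int|\Phi(e^{i\theta})|^2\,|1-e^{i\theta}|^{-\alpha}\le v.$$
So $\Phi$ vanishes at $1$ to an order greater than $\beta-\frac12\ge b-1$, and $(1-z)^b$ divides $\Phi$. Since $\Phi(0)=1$, this forces $H\ge b$ and $v\ge V_{H-b}$.

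We also have $1\le v_{L-1}\le V_{L-1-b}\to1$. Thus $E(H)\to\log V_{H-b}$ for $H\ge b$, and $E(H)\to\infty$ for $H<b$.

For fixed $D$, the horizon $H^*(D)\le DE(m)+m$ is bounded in $L$. So for large $L$ it minimizes $\log V_{H-b}+H/D$. The increment of this function at $H=b+k$ is
$$\log\big(1-\delta^2/(k-\varepsilon)^2\big)+1/D.$$
This is negative when $k-\varepsilon$ is below $\delta(1-e^{-1/D})^{-1/2}=\delta\sqrt D+O(1)$, and positive when $k-\varepsilon$ is above it. ∎

### D.3 Resonances: the examples in Theorem 2

**The shape of $1/G_J$.** Put $y_j(\theta)=\big||\theta|-1/j\big|$ and
$$g_J=\max\Big\{1,\ \max_{j\le J}\big(2^j(y_j+w_j)\big)^{-2m}\Big\}.$$
By (4), $Q_j(\theta)\asymp\min\{1,2^j(|\theta|+w_j)\}^2$.

The arcs with centers $\pm1/j$ and radii $1/(4j^2)$ are disjoint. Outside its own arc, a factor $Q_j(\theta\mp1/j)$ has logarithm $O(j^44^{-j}+4^{-(q-1)j})$, which is summable in $j$. So at each $\theta$, after omitting at most one factor of (3), the absolute logarithms of the factors have a bounded sum. Hence $1/G_J\asymp g_J$, uniformly in $J$.

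**Cell averages.** Suppose that $w_J\ge1/L$. We claim that
$$a_i(g_J)\lesssim(L/i)^\alpha\ \text{ for all }i,\qquad a_i(g_J)\gtrsim(L/i)^\alpha\ \text{ for }i\ge Lw_J.\tag{16}$$
The definition of $q$ gives $(2^jw_j)^{2m}=w_j^\alpha$ and $\frac1{2m}+\frac1{q\alpha}=\frac1\alpha$.

If $g_J(\theta)>t\ge1$, then some $j$ has both $2^j>t^{1/(q\alpha)}$ and $y_j<2^{-j}t^{-1/(2m)}$. Summing over $j$ gives $\operatorname{mes}\{g_J>t\}\lesssim t^{-1/\alpha}$. Since $g_J$ varies by a bounded factor on each cell, the upper bound in (16) follows.

For $i\ge Lw_J$, choose $j\le J$ with $w_j\asymp i/L$. On the $i$ cells nearest to $1/j$ we have $g_J\gtrsim w_j^{-\alpha}$. This gives the lower bound.

**Shortest memory for $\alpha<2$.** Take $J$ maximal with $w_J\ge1/L$, and $f=1/G_J$. Then $Lw_J<2^q$, so by monotonicity both bounds in (16) hold for all $i$. Lemma A.3 gives $X\in\mathcal Z$. The autoregressive order is at most $4m2^J\le4mL^{1/q}$.

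**Shortest memory for $\alpha>2$.** Here the leading eigenvalues are produced separately, by resonances narrower than a cell. Let $n\asymp L^{1/(q+1)}$ be a multiple of $8$, and take $J$ maximal with $w_J\ge n/L$. Then $2^J\lesssim n$ and $Lw_J\asymp n$.

For $-n/2<k\le n/2$, put $\omega_k=\pi-2\pi k/n$. Call $k$ *active* if $1\le|k|\le n/8$. Let $\sigma_k=(L/n)(|k|/L)^\alpha$ for active $k$, and $\sigma_k=1$ otherwise. Since $\alpha>2$, active $k$ have $\sigma_k\le n/L$. Define
$$R(\theta)=\sin^2(n\theta/2)+\sum_k\sigma_k^2F_n(\theta-\omega_k),\qquad f=\frac1{G_JR}.$$
The polynomial $R$ is even and positive, so $f$ is an autoregressive density of order $O(n)$.

On the arc $|\theta-\omega_k|\le\pi/n$, the kernels centered at the other points sum to $O(\sin^2(n\theta/2))$. So on this arc,
$$R\asymp n^2|\theta-\omega_k|^2+\sigma_k^2.$$
Thus $R\asymp1$ off the active arcs. On the active arcs $|\theta|\ge5\pi/8$, so $g_J=1$ there. Hence $f\asymp g_J+1/R$. We bound the cell averages of $1/R$ in two groups.

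- For active $k$, the $O(1)$ cells within distance $2\pi/L$ of $\omega_k$ have averages $\lesssim L/(n\sigma_k)=(L/|k|)^\alpha$. Since $\sigma_k/n\le1/L$, one of them attains this order.
- Let $t\ge C$. Any other cell with average above $t$ lies at distance between $2\pi/L$ and $C/(n\sqrt t)$ from an active $\omega_k$. There are $O(L/(n\sqrt t))$ such cells for each $k$. In total there are $\lesssim Lt^{-1/2}\le Lt^{-1/\alpha}$.

Together with (16), this gives $a_i(f)\lesssim(L/i)^\alpha$. The matching lower bound comes from the first group for $i\le n/8$, from (16) for $i\ge Lw_J$, and from monotonicity in between. Lemma A.3 gives $X\in\mathcal Z$.

**Smallest loss at a given horizon.** Let $m\le H\le L^\gamma$. Bounded $H$ is covered by D.2, so assume that $H$ is large. Take $J$ maximal with $4m2^J\le H$. Then $w_J\asymp H^{-q}$ and $w_J\ge1/L$.

Let $G$ be $G_J$ with the constant $(2^Jw_J)^2$ deleted from $Q_J$, and let $\Omega=\{y_J<w_J\}$. Off $\Omega$ we have $G\asymp G_J$. For large $J$, the set $\Omega$ lies in the two arcs around $\pm1/J$, so on $\Omega$ we have $G\asymp(2^Jy_J)^{2m}=w_J^\alpha(y_J/w_J)^{2m}$. Define
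$$f=1/G\ \text{ off }\Omega,\qquad f=(y_J+1/L)^{-\alpha}\ \text{ on }\Omega.$$
Then $g_J\lesssim f\lesssim g_J+(y_J+1/L)^{-\alpha}$. For $i<Lw_J$, we also have $f\gtrsim(L/i)^\alpha$ on the $i$ cells nearest to $1/J$. By (16) and Lemma A.3, $X\in\mathcal Z$.

The function $\psi=fG$ equals $1$ off $\Omega$, and satisfies $(y_J/w_J)^{2m}\lesssim\psi\lesssim1$ on $\Omega$. Let $\Psi$ be the Fejér–Riesz factor of $G$. The filter $\Psi/\Psi(0)$ has degree at most $H$, so
$$\log v_H\le\log\int\psi-\int\log G.$$
Since $\log v_{L-1}\ge\int\log f$, we conclude that
$$E(H)\le\log\int\psi-\int\log\psi\le\int_\Omega(\psi-1-\log\psi)\lesssim w_J\asymp H^{-q}.$$
With B.2, this completes the proof of Theorem 2. ∎
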